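\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tcolorbox}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\R}{\mathbb R}
\newcommand{\Uon}{\U^{\rm on}}
\newcommand{\Uoff}{\U^{\rm off}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\supp}{supp}

\title{Adversarially Robust Learning:\\ The Price of Locality Is the Cost of Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the perturbation set an optimal robust learner has to see. The minimax optimal learner of \citet*{MHS22} uses all of it. We consider learners that see it only within distance $R$ of the training examples and the test point, and show that in general no finite $R$ is enough. We then characterize the factor by which such learners must exceed the minimax sample size. Under mild conditions on the metric, and up to constants in the factor and the radius, it is $1+\log(1/\omega)$. Here $\omega$ is the best overlap that random noise of radius $R$ can create between neighboring points. Thus a boosted form of randomized smoothing is optimal among local learners, and every limitation on this overlap is a limitation on all of them. In $\ell_p^k$ the factor is $\Theta(1+k/R^{\min(p,2)})$ for every $1\le p\le\infty$, even when all perturbation sets are balls. On $N$-point domains its worst case is $\Theta(1+(\log N)/R)$.
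\end{abstract}

\section{Introduction}

A robust predictor must be correct at every point to which an adversary can move a test example. To learn one, we have to know something about the adversary. The methods in use rely on very little. Adversarial training \citep{Madry18} looks at the perturbations of the training examples, and randomized smoothing \citep{CRK19} explores a neighborhood of the test point. In contrast, the learner of \citet*{MHS22}, which is minimax optimal for every class and every perturbation set, orients a graph built from all robustly realizable datasets. Its prediction at one point may depend on what the adversary can do anywhere in the domain.

That work also proved that the perturbations of the training examples do not suffice, and it pointed to the use of the perturbation set at test time. This leaves open everything between the two extremes:
\begin{center}
\emph{How far from its data must an optimal robust learner look?\\
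What is the best learner that looks no farther than a given distance?}
\end{center}

\paragraph{Problem setup.}
Let $(\X,\rho)$ be a metric space with closed balls $B(x,R)$, and let the labels be $\pm1$. We measure distance in units of the adversary's largest budget: a perturbation set $\U:\X\to2^\X$ is \emph{admissible} if $x\in\U(x)\subseteq\{z:\rho(x,z)<1\}$ for all $x$. A predictor \emph{fits} an example $(x,y)$ if it equals $y$ throughout $\U(x)$. Its robust risk under a distribution $\D$ is the probability that it does not fit $(x,y)\sim\D$. Given a class $\HH\subseteq\{\pm1\}^\X$, we call $\D$ \emph{realizable} if some $h\in\HH$ has robust risk zero.

Let $\Err_n(\A;\HH,\U)$ be the supremum, over realizable $\D$, of the expected robust risk of a learner $\A$ given $n$ i.i.d.\ examples. The minimax risk is
\[
\Err_n(\HH,\U)=\inf_\A\Err_n(\A;\HH,\U),
\]
where learners may be randomized and improper, and know $\HH$ and $\U$ completely. We take data distributions to be countably supported. Our main upper bound, Theorem~\ref{thm:upper}, holds for all distributions under the usual measurability conventions, with the same proof.

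\begin{defn}[$R$-local learners]
A learner takes a sample $S=((x_i,y_i))_i$ and an admissible $\U$, and knows $\HH$ and $\rho$. It is \emph{$R$-local} if, for each value of its random seed, its prediction at $z$ depends on $\U$ only through the restriction of $\U$ to $B(z,R)\cup\bigcup_iB(x_i,R)$.
\end{defn}

The local learners of \citet{MHS22} are $0$-local. A learner that follows $\U$ and $\U^{-1}$ for $R$ steps from the training and test points, with any number of queries, is $R$-local.

\begin{defn}[Price of locality]
$P_\X(R)$ is the least integer $P\ge1$, or $\infty$ if there is none, such that for every $\HH$ and $n\ge1$ some $R$-local learner $\A$ satisfies
\[
\Err_{Pn}(\A;\HH,\U)\le16\,\Err_n(\HH,\U)\qquad\text{for all admissible }\U.
\]
\end{defn}
Replacing $16$ by a larger constant changes only the constants in our results.

\paragraph{Related work and gaps.}
VC classes are robustly learnable by $0$-local learners \citep{MHS19}. Recently \citet{Montasser26} and \citet{HS26} showed that bagging robust empirical risk minimizers, which is also $0$-local, attains the classical VC rates. These rates are optimal for the worst $\U$. For a given $\U$, however, a few examples may suffice even when the VC dimension is infinite. Guarantees for learning with attack oracles \citep{MHS21} also depend on dimensions of $\HH$ alone. For competing with $\Err_n(\HH,\U)$ itself, the only results we know are the two of \citet{MHS22} described above. The following examples show what they leave open.

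\begin{exam}
In the lower bound of \citet[Theorem 1]{MHS22}, each ambiguous point $z$ is a perturbation of exactly one realizable example, and the learner does not know which. One query to $\U^{-1}(z)$ at test time solves this problem with no data. So it was possible that $1$-local learners are always minimax optimal.
\end{exam}

\begin{exam}
Let $\U(x)$ be an $\ell_\infty$ ball in $\R^k$ whose radius varies with $x$, as it would if it described the imperceptible changes to an image. Suppose we can measure this radius near any input that we meet. Existing results neither give a learner that competes with the minimax risk nor rule one out.
\end{exam}

\paragraph{Our contributions.}
In Section~\ref{sec:negative} we show that test-time access is not enough. There is a single class on which every learner of finite radius fails, with any number of examples, against an adversary for which a constant number suffices (Theorem~\ref{thm:none}).

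In Section~\ref{sec:learner} we define the \emph{smoothing cost} $\Lambda_\X(R)$, a parameter of the metric alone. We turn any noise distribution into a local learner whose overhead is logarithmic in the inverse overlap of the noise, simultaneously for all $\U$ (Theorem~\ref{thm:upper}).

In Section~\ref{sec:char} we prove our main result, that no other approach does better (Theorem~\ref{thm:main}). For a broad family of metric spaces, including all nontrivial convex subsets of finite-dimensional normed spaces,
\[
\Omega\big(1+\Lambda_\X(R+5)\big)\ \le\ P_\X(R)\ \le\ O\big(1+\Lambda_\X(\tfrac{R-1}2)\big),
\]
with absolute constants. We compute the price in $\ell_p^k$ (Theorem~\ref{thm:lp}) and its worst case on finite domains (Theorem~\ref{thm:finite}):
\begin{center}
\begin{tabular}{lll}
\hline
Space & Price of radius $R$ & Radius for constant price\\
\hline
$\ell_p^k$, $2\le p\le\infty$ & $\Theta(1+k/R^2)$ & $\Theta(\sqrt k)$\\
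$\ell_p^k$, $1\le p\le2$ & $\Theta(1+k/R^p)$ & $\Theta(k^{1/p})$\\
worst $N$-point space & $\Theta(1+(\log N)/R)$ & $\Theta(\log N)$\\
\hline
\end{tabular}
\end{center}
The $\ell_p$ bounds also govern the standard, fully known ball adversary, when it is the class that is consulted locally (Corollary~\ref{cor:standard}). All our results concern sample size, and we make no claim of computational efficiency.

Several ideas in the proofs come from elsewhere. \citet{Blum20}, \citet{Kumar20} and \citet{Yang20} showed that smoothing certificates require large noise in high dimension. Their bounds concern one defense, whereas ours apply to all local learners. Overlap conditions of this kind also underlie property~A \citep{Yu00} and low-diameter decompositions \citep{LS93}. Our learner combines the leave-one-out argument of \citet{MHS22}, reweighting in the manner of \citet{FMS15}, and the perturb-and-smooth idea of \citet{APU23}. The lower bounds use the parity constraint of the CHSH game \citep{CHSH69,PR94}, the deletion method \citep{Erdos59}, and the fact that a local algorithm cannot tell a graph of high girth from a tree \citep{Linial92}.

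\section{Test-time access is not enough}\label{sec:negative}

\begin{thm}\label{thm:none}
There are a countable metric space $\X$ and a class $\HH$ such that, for all $R,m<\infty$ and every $R$-local learner $\A$, some admissible $\U$ satisfies:
\begin{enumerate}
\item $\Err_m(\A;\HH,\U)\ge1/80$.
\item $\Err_n(\HH,\U)\le54/\sqrt{n+1}$ for every $n$.
\end{enumerate}
\end{thm}

We will build a hard problem that becomes easy when restricted to a neighborhood of the data. A global learner sees where the restriction ends and can exploit it. A local learner cannot tell that anything has been removed. The tools in this section are used for all our lower bounds.

\subsection{Square-free forests are easy}

Fix $(\HH,\U)$. An example is \emph{realizable} if some $h\in\HH$ fits it, and two examples are \emph{compatible} if some $h\in\HH$ fits both. The \emph{conflict graph} has the realizable examples as vertices, and joins $(x,+1)$ to $(x',-1)$ when $\U(x)\cap\U(x')\ne\emptyset$. No predictor fits both ends of an edge. Conversely, every independent set is fitted by some predictor: predict $+1$ on the perturbations of its positive examples and $-1$ elsewhere. A \emph{square} is a pair of edges $aa'$, $bb'$ such that each of $a,a'$ is compatible with each of $b,b'$.

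\begin{lem}\label{lem:forest}
Suppose the conflict graph is a forest whose trees can be divided into $d$ groups, none of which contains a square. Then $\Err_n(\HH,\U)\le54\sqrt{d/(n+1)}$.
\end{lem}

\begin{proof}
First let $d=1$, and root each tree. A \emph{role} of an example $a$ is a pair $r=(a,c)$ in which either $c=a$, with sign $s(r)=+1$, or $c$ is the parent of $a$, with sign $s(r)=-1$. Given a real score $F$ on the vertices, the \emph{margin} of $r$ is $s(r)F(c)$. Accept $a$ if all its roles have positive margin. A parent and its child are never both accepted, so some predictor fits all accepted examples. It remains to learn $F$.

\emph{Votes.} A role $r=(a,c)$ casts a vote on each vertex $c'$, given by the first applicable case:
\[
\phi_r(c')=\begin{cases}
-4&\text{if $a$ and $c'$ are incompatible},\\
\phantom{-}2&\text{if }a=c,\\
\phantom{-}3&\text{if $c$ and $c'$ are compatible},\\
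-1&\text{otherwise}.
\end{cases}
\]
For $r'=(b,c')$ put $K(r,r')=s(r')\phi_r(c')$. We claim that
\begin{equation}\label{eq:vote}
K(r,r')+K(r',r)\ge1\qquad\text{whenever $a$ and $b$ are compatible.}
\end{equation}
If $a=c$ and $b=c'$, the sum is $4$. If $a=c$ and $b\ne c'$, it is $-2+3$ when $c,c'$ are compatible and $4-1$ otherwise. The reverse case is symmetric. If $a\ne c$ and $b\ne c'$, the sum is $-\phi_r(c')-\phi_{r'}(c)$, which is at least $1$ when either vote is $-4$. When neither is, the pairs $ab$, $ac'$ and $bc$ are all compatible. As there is no square, $c,c'$ are incompatible, and the sum is $2$.

\emph{Learning the score.} Turn each example into a uniformly chosen one of its roles, and let $Q$ be the resulting distribution. By realizability, \eqref{eq:vote} holds on its support. We use the logistic potential familiar from boosting. Let $\ell(u)=\ln(1+e^{-u})$ and $w(u)=-\ell'(u)=1/(1+e^u)$. Since $\ell''\le w$ and $w(u+\delta)\le e^{|\delta|}w(u)$,
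\[
\ell(u+\delta)\le\ell(u)-w(u)\delta+w(u)\delta^2\qquad(|\delta|\le1/2).
\]
Start from $F_0=0$, and let $w_t(r)$ be $w$ of the margin of $r$ under $F_t$. On receiving the next role $r$, set $F_{t+1}=F_t+\eta\,w_t(r)\phi_r$ with $\eta=1/64$. Let $\Phi_t$ be the $Q$-average of $\ell$ of the margin, and let $\bar w_t=\E_Qw_t$. Conditionally on $F_t$, for independent $r,r'\sim Q$, symmetry and \eqref{eq:vote} give
\[
\E[\Phi_{t+1}-\Phi_t]\le-\eta\,\E[w_t(r)w_t(r')K(r,r')]+16\eta^2\,\E[w_t(r)^2w_t(r')]
\le\Big(-\frac\eta2+16\eta^2\Big)\bar w_t^2=-\frac{\bar w_t^2}{256}.
\]
Hence $\sum_{t=0}^n\E\bar w_t^2\le256\ln2$. Use the score $F_t$ for a uniform $t\in\{0,\dots,n\}$. A role with nonpositive margin has weight at least $1/2$, and an example has at most two roles. So the expected risk is at most $4\,\E\bar w_t\le4\sqrt{256\ln2/(n+1)}\le54/\sqrt{n+1}$.

For general $d$, run this procedure in each group and take the union of the accepted sets. A group of mass $\alpha_j>0$ receives a binomial number $n_j$ of examples, and $\E(n_j+1)^{-1}\le((n+1)\alpha_j)^{-1}$. The risk is therefore at most $54\sum_j\sqrt{\alpha_j/(n+1)}\le54\sqrt{d/(n+1)}$.
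\end{proof}

\subsection{A gadget that is hard only globally}

Fix an integer $q\ge2$ and write $\Delta=2^{q-1}$. A \emph{board} is a graph whose nodes form $2\Delta$ classes of a common size $L$, with the following properties. Half of the classes have label $+1$ and half have label $-1$. Every edge joins opposite labels. At least $\Delta^2L/20$ edges are \emph{marked}, and the marked edges between any two classes form a matching. We write $y(a)$ for the label of a node $a$, and identify $a$ with the example $(a,y(a))$.

A \emph{team} consists of $q$ copies $V_1,\dots,V_q$ of a board. Name the classes of $V_i$ by the vectors $\tau\in\mathbb F_2^q$, in such a way that class $\tau$ has label $(-1)^{\tau(i)}$. A choice of nodes $v_i\in V_i$, from classes $\tau_i$, is \emph{valid} if
\begin{equation}\label{eq:chsh}
\tau_i(j)+\tau_j(i)=\tau_i(i)\,\tau_j(j)\qquad\text{for all }i\ne j.
\end{equation}
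With $d$ teams, a tuple $v$ of $dq$ nodes, one per board, is valid if it is valid in each team. Every node occurs in a valid tuple.

\begin{defn}[Gadget]
A \emph{gadget} of order $q$ and radius $R$ in $\X$ consists of $d$ teams whose nodes are distinct points of $\X$, a class $\HH=\{h_v:v\text{ valid}\}$, and admissible $\Uon,\Uoff$ that agree outside the nodes, such that:
\begin{enumerate}
\item[(G1)] For a node $a$, the hypothesis $h_v$ is constant on $\Uon(a)$ exactly when $a$ occurs in $v$, and its value is then $y(a)$. No $h_v$ is constant on $\Uoff(a)$.
\item[(G2)] The edges of the conflict graph of $(\HH,\Uon)$ are exactly the edges of the boards.
\item[(G3)] For every valid $v$, the nodes in $\bigcup_iB(v_i,R+1)$ induce a forest.
\end{enumerate}
Unless stated otherwise, $d=1$.
\end{defn}

\begin{lem}\label{lem:gadget}
Given a gadget and a valid $v$, let $\U_v$ equal $\Uon$ on $\bigcup_iB(v_i,R+1)$ and $\Uoff$ elsewhere.
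\begin{enumerate}
\item For all $v$ and $n$, $\Err_n(\HH,\U_v)\le54\sqrt{d/(n+1)}$.
\item For every $R$-local $\A$ and $m\le dq/2$, some $v$ has $\Err_m(\A;\HH,\U_v)\ge1/80$.
\end{enumerate}
In particular, a gadget with $d=1$ implies $P_\X(R)=\Omega(q)$.
\end{lem}

\begin{proof}
By (G1)--(G3), the conflict graph of $(\HH,\U_v)$ is a forest. We show that no team contains a square. Distinct nodes of one board are incompatible, so the edges $aa'$, $bb'$ of a square would lie in different boards $V_i,V_j$. Add the four instances of \eqref{eq:chsh}. Each term on the left occurs twice, so the left side is $0$. The right side is $(\tau_a(i)+\tau_{a'}(i))(\tau_b(j)+\tau_{b'}(j))=1$, because edges join opposite labels. Part 1 now follows from Lemma~\ref{lem:forest}.

For part 2, let $\D_v$ be uniform on the entries of $v$. It is realizable. When $\A$ is trained on $\D_v$ and evaluated on some $\U_v(v_i)=\Uon(v_i)$, it sees the perturbation set only on $\bigcup_jB(v_j,R+1)$. Its risk on $\D_v$ is therefore the same under $\U_v$ and $\Uon$. We bound the latter for a uniformly random valid $v$.

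Fix a team and a board $V_i$ in it. Define $\tau_i'$ by
\[
\tau_i'(i)=\tau_i(i)+1,\qquad\tau_i'(j)=\tau_i(j)+\tau_j(j)\quad(j\ne i).
\]
Replacing $\tau_i$ by $\tau_i'$ preserves \eqref{eq:chsh}. If a marked edge joins $v_i$ to class $\tau_i'$, let $v^{(i)}$ be obtained from $v$ by moving $v_i$ along that edge. The map $v\mapsto v^{(i)}$ is an involution of the set on which it is defined.

The solutions of \eqref{eq:chsh} are freely parametrized by the diagonal bits and one bit for each pair of indices. So $\tau_i$ and $(\tau_j(j))_{j\ne i}$ are independent and uniform. It follows that $v_i$ is a uniform node and, given $v_i$, that $\tau_i'$ is a uniform class of the opposite label. Thus $v^{(i)}$ is defined with probability at least $2(\Delta^2L/20)/(2\Delta L\cdot\Delta)=1/20$.

Now draw the boards of the $m$ training examples and of the test example, independently of $v$. With probability at least $1/2$, the test board $V_i$ is not a training board. Then $v$ and $v^{(i)}$ give the same sample, and no predictor fits both $v_i$ and $v_i^{(i)}$. The average risk is at least $\frac12\cdot\frac1{20}\cdot\frac12=\frac1{80}$.

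Finally, fix an absolute constant $n_0$ with $16\cdot54/\sqrt{n_0+1}<1/80$. For $d=1$, the two parts give $P_\X(R)\,n_0>q/2$.
\end{proof}

\subsection{Building gadgets}

Our boards come from random graphs. Give each of $2\Delta L$ nodes, in labeled classes as above, an i.i.d.\ random \emph{site}. Given the sites, join oppositely labeled nodes with sites $x,x'$ independently with probability $\kappa(x,x')=\kappa(x',x)$. Mark an edge if no other edge between the same two classes shares an endpoint with it.

\begin{lem}\label{lem:random}
Suppose $\E_{x'}\kappa(x,x')\le1/(4L)$ for every $x$, and $\E\kappa\ge1/(8L)$. Then the expected number of marked edges is at least $\Delta^2L/16$. Consequently, if we remove edges by a rule that loses at most $\Delta^2L/80$ marked edges in expectation, some outcome is a board.
\end{lem}

\begin{proof}
The expected number of edges is at least $\Delta^2L/8$. Given an edge and the sites of its ends, each of its $2(L-1)$ competitors is present with probability at most $1/(4L)$. So it is marked with probability at least $1/2$. Finally, $\frac1{16}-\frac1{80}=\frac1{20}$.
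\end{proof}

\begin{lem}\label{lem:guards}
Suppose the nodes of a team are placed in $\X$, together with a point $z_e$ at distance less than $1$ from both ends of each edge $e$. Suppose also that each node or edge point $w$ has two \emph{guards} $w^+,w^-$ at distance less than $1$ from it, and that all these points are distinct. Then there are $\HH,\Uon,\Uoff$ satisfying (G1) and (G2).
\end{lem}

\begin{proof}
For a node $a$, let $h_v(a)=y(a)$ if $a$ occurs in $v$, and $h_v(a)=-y(a)$ otherwise. Let $h_v(z_e)=y(v_i)$ for the edges $e$ of $V_i$, let $h_v(w^\pm)=\pm1$, and let $h_v=+1$ elsewhere. At a node put
\[
\Uon(a)=\{a,a^{y(a)}\}\cup\{z_e:e\ni a\},\qquad\Uoff(a)=\Uon(a)\cup\{a^+,a^-\}.
\]
Both maps send $z_e$ to $\{z_e,z_e^+,z_e^-\}$, and every remaining $x$ to $\{x\}$. Property (G1) is immediate. Edge points are not realizable. All hypotheses agree at the remaining points, so these conflict with no realizable example. The sets of two nodes meet only in a common edge point, which gives (G2).
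\end{proof}

\begin{lem}\label{lem:finite}
For all $q\ge2$ and $R\ge0$, some metric space with $2^{O(q(R+1))}$ points and diameter at most $R+2$ contains a gadget of order $q$ and radius $R$.
\end{lem}

\begin{proof}
Take $g=\lfloor2R+3\rfloor$, $L=20\Delta^g$ and $\kappa\equiv1/(4L)$. The expected number of cycles of length at most $g$ is at most $\sum_{\ell=1}^g(\Delta/2)^\ell\le\Delta^g\le\Delta^2L/80$. Remove one edge from each, and remove all unmarked edges. Lemma~\ref{lem:random} gives a board with at most $\Delta^2L$ edges and no such cycle.

Form a team and add edge points and guards. Link each edge point to its two ends, and each guard to its owner, by segments of length $1/2$. Use the shortest-path distance, truncated at $R+2$. The nodes within distance $R+1$ of $v_i$ form a graph ball of radius $\lfloor R+1\rfloor$ in $V_i$, which contains no cycle. This is (G3), and Lemma~\ref{lem:guards} supplies the rest.
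\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Let $(\X_q,\HH_q)$ come from Lemma~\ref{lem:finite} with order and radius both equal to $q$. Let $\X$ be the disjoint union of the $\X_q$, with distance $\max(q,q')+2$ between $\X_q$ and $\X_{q'}$, and let $\HH=\prod_q\HH_q$. Given $R$ and $m$, choose $q\ge\max(R,2m,2)$. Use $\U_v$ on $\X_q$ and $\Uoff$ on all other pieces. The only realizable examples outside $\X_q$ are guards, which every hypothesis fits. So the proof of Lemma~\ref{lem:gadget} applies unchanged.
\end{proof}

\section{A generic local learner}\label{sec:learner}

Call $x,x'\in\X$ \emph{neighbors}, written $x\sim x'$, if some point is at distance less than $1$ from both. The \emph{overlap} of two distributions is $\ov(\nu,\nu')=\sum_c\min(\nu(c),\nu'(c))$, which is one minus their total variation distance.

\begin{defn}[Smoothing cost]
A \emph{smoothing} of radius $R$ and overlap $\omega>0$ assigns to each $x\in\X$ a countably supported distribution $\nu_x$ on $B(x,R)$, such that $\ov(\nu_x,\nu_{x'})\ge\omega$ whenever $x\sim x'$. The \emph{smoothing cost} $\Lambda_\X(R)\in[0,\infty]$ is the infimum of $\ln(1/\omega)$ over all smoothings of radius $R$.
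\end{defn}

Our learner uses a noisy copy $c$ of $x$, called an \emph{anchor}, to decide which part of $\U$ to consult. An \emph{anchored example} is a triple $(x,y,c)$ with $x\in B(c,R)$.

Fix $\HH$ and $n$. For $W\subseteq\X$, let $e_W(\A)$ be the worst-case expected risk of $\A$ with $n$ examples, over realizable distributions supported in $W$ (zero if there are none). This depends on $\U$ only through $\U|_W$. Choose, as a function of $(W,\U|_W)$ alone, a learner $\A_W$ that minimizes the integer $\lfloor8n\,e_W(\cdot)\rfloor$. Since $e_W(\A)\le\Err_n(\A;\HH,\U)$ for every $\A$,
\begin{equation}\label{eq:window}
\lfloor8n\,e_W(\A_W)\rfloor\le8n\,\Err_n(\HH,\U).
\end{equation}
Given anchored examples $(x_i,y_i,c_i)_{i<2n}$, we define their \emph{anchored predictor} $g$. For an anchor $c$, put $W=B(c,R)\cup\bigcup_iB(c_i,R)$. Let $g(c,z)$ be the more likely value of $\A_W(S')(z)$, where $S'$ consists of $n$ uniform draws with replacement from the $2n-1$ pairs $(x_i,y_i)$. Ties are always broken toward $+1$.

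\begin{tcolorbox}[colback=white,colframe=black,size=small]
\textbf{The learner $\mathbb S$.} Given a smoothing $\nu$ of radius $R$ and overlap $\omega$, let $T=\lceil11\ln(2/\omega)\rceil$.
\begin{enumerate}
\item For $t=1,\dots,T$, take $2n-1$ fresh examples. Give each $(x,y)$ an independent anchor drawn from
\[
w_t(c\mid x,y)\ \propto\ \nu_x(c)\,2^{\sum_{s<t}\ell_s(x,y,c)}.
\]
Let $g_t$ be their anchored predictor. Let $\ell_t(x,y,c)=1$ if $g_t(c,\cdot)$ does not fit $(x,y)$, and $0$ otherwise.
\item Let $G(c,z)$ be the majority of $g_1(c,z),\dots,g_T(c,z)$.
\item At $z$, predict $+1$ if some $x'$ with $\rho(x',z)<1$ has $\Pr_{c\sim\nu_{x'}}[G(c,z)=-1]<\omega/2$. Otherwise predict $-1$.
\end{enumerate}
\end{tcolorbox}

\begin{thm}\label{thm:upper}
For every metric space, class $\HH$ and $n\ge1$, the learner $\mathbb S$ is $(2R+1)$-local, and
\[
\Err_{2Tn}(\mathbb S;\HH,\U)\le16\,\Err_n(\HH,\U)\qquad\text{for every admissible }\U.
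\]
Consequently $P_\X(2R+1)\le22\,\Lambda_\X(R)+34$.
\end{thm}

We first analyze one round. The proof adapts \citet[Lemma 4]{MHS22}. It works because $W$ is a symmetric function of the training and test anchors, and does not depend on the adversary's choice of $z$.

\begin{lem}\label{lem:round}
Let $Q$ be a distribution of anchored examples whose $(x,y)$-marginal is realizable. Let $g$ be the anchored predictor of $2n-1$ draws from $Q$. For a fresh $(x,y,c)\sim Q$, the probability that $g(c,\cdot)$ does not fit $(x,y)$ is at most $4\,\Err_n(\HH,\U)$.
\end{lem}

\begin{proof}
Fix all $2n$ draws. Whichever is held out, the set $W$ is $\bigcup_{i\le2n}B(c_i,R)$. The uniform distribution on the $2n$ pairs $(x_i,y_i)$ is realizable and supported in $W$. Draw $n$ uniform indices to form $S'$. Let $p_i$ be the probability that $\A_W(S')$ does not fit $(x_i,y_i)$, given that index $i$ is not drawn. The conditioning event has probability $(1-\frac1{2n})^n\ge\frac12$, so $\sum_ip_i\le4n\,e_W(\A_W)$.

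If the predictor built without draw $i$ does not fit it, the vote is wrong at some $z\in\U(x_i)$, and hence $p_i\ge1/2$. The number of such $i$ is at most $\lfloor8n\,e_W(\A_W)\rfloor$. The lemma follows from \eqref{eq:window} and exchangeability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Locality.} Drawing an anchor for a training point $x_i$ requires $\U(x_i)$ and the earlier predictors $g_s(c,\cdot)$ for $c\in B(x_i,R)$. By induction, all anchors depend only on the seed, the sample, and $\U$ within distance $2R$ of the sample. Predicting at $z$ also requires $\U$ on $B(c,R)$ for anchors $c$ within distance $R+1$ of $z$.

\emph{Most examples are fitted at almost all anchors.} Fix $(x,y)$ and put $\epsilon_t=\E_{c\sim w_t(\cdot\mid x,y)}\ell_t(x,y,c)$. The potential $Z_t=\E_{c\sim\nu_x}2^{\sum_{s\le t}\ell_s(x,y,c)}$ satisfies $Z_0=1$ and $Z_t=(1+\epsilon_t)Z_{t-1}$. If $G(c,\cdot)$ does not fit $(x,y)$, then $\sum_t\ell_t(x,y,c)\ge T/2$. Call $(x,y)$ \emph{good} if $\sum_t\epsilon_t\le T/4$. For a good example,
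\begin{equation}\label{eq:good}
\Pr_{c\sim\nu_x}[G(c,\cdot)\text{ does not fit }(x,y)]\le2^{-T/2}e^{T/4}<e^{-T/11}\le\omega/2.
\end{equation}
Now let $(x,y)\sim\D$ be fresh. Conditionally on the earlier rounds, Lemma~\ref{lem:round} applies to $Q(x,y,c)=\D(x,y)\,w_t(c\mid x,y)$, so $\E\epsilon_t\le4\,\Err_n(\HH,\U)$. By Markov's inequality, $(x,y)$ is good except with probability $16\,\Err_n(\HH,\U)$.

\emph{The output fits every good example.} Let $(x,y)$ be good and $z\in\U(x)$. If $y=+1$, then by \eqref{eq:good} the choice $x'=x$ meets the condition in step 3. If $y=-1$, then $\nu_x$ gives mass less than $\omega/2$ to $\{c:G(c,z)=+1\}$. A point $x'$ meeting the condition would have $\nu_{x'}$ give mass less than $\omega/2$ to the complement. Then $\ov(\nu_x,\nu_{x'})<\omega$, although $x\sim x'$. So the prediction is $-1$.

For the last statement, choose a smoothing with $\omega\ge e^{-\Lambda_\X(R)}/2$, so that $T\le11\Lambda_\X(R)+17$.
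\end{proof}

\section{A characterization and sample complexity bounds}\label{sec:char}

\subsection{Smoothing characterizes the price of locality}

We now show that whenever good noise does not exist, some learning problem defeats all local learners.

\begin{thm}[Characterization]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\X$ be a metric space without isolated points in which bounded sets are totally bounded. For every $R\ge1$,
\[
c\,\big(1+\Lambda_\X(R+5)\big)\ \le\ P_\X(R)\ \le\ 22\,\Lambda_\X\big(\tfrac{R-1}2\big)+34.
\]
In particular, some finite radius has a finite price if and only if $\X$ has a smoothing of finite radius and positive overlap.
\end{thm}

The key lemma converts the absence of a smoothing into a finite weighted graph in which every ball expands.

\begin{lem}\label{lem:dual}
Let $\X$ be as above, and suppose it has no smoothing of radius $R+5$ and overlap $\omega$. Then there is a symmetric, finitely supported distribution $\mu$ on pairs of neighbors, with marginal $\pi$, and a set $F\subseteq\supp\pi$ such that $\mu(F\times F)\ge1/2$ and
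\[
\mu(C\times C)\le4\omega\,\pi(C)\qquad\text{for every $C\subseteq F$ contained in a ball of radius $R+4$.}
\]
\end{lem}

\begin{proof}
Let $Y$ be a maximal $1$-separated subset of $\X$. Each $Y\cap B(x,R+5)$ is finite and nonempty. The families $\nu=(\nu_x)_{x\in\X}$ of distributions on these sets form a compact convex product of simplices. On it, each $\ov(\nu_x,\nu_{x'})$ is continuous and concave. No family has overlap at least $\omega$ on all neighbor pairs, so by compactness this already fails for some finite set of pairs. The minimax theorem gives a distribution $\mu$ on these pairs, which we symmetrize, with
\begin{equation}\label{eq:minimax}
\E_{(x,x')\sim\mu}\ov(\nu_x,\nu_{x'})<\omega\qquad\text{for every such family }\nu.
\end{equation}

Starting from $\supp\pi$, repeatedly remove a set $C$ of remaining points that lies in a ball of radius $R+4$ and has $\mu(C\times C)>4\omega\pi(C)$. Let $F$ be what is left when no such set exists. For each removed $C$, choose a point of $Y$ within distance $1$ of the center of its ball, and let $\nu_x$ be the point mass there for all $x\in C$. Choose the other $\nu_x$ arbitrarily. By \eqref{eq:minimax},
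\[
\omega>\sum_C\mu(C\times C)\ge4\omega\,(1-\pi(F)).
\]
Hence $\pi(F)\ge3/4$ and $\mu(F\times F)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, since $P_\X(R)\ge1$, it suffices by Lemma~\ref{lem:gadget} to build a gadget of radius $R$ and any given order $2\le q<\Lambda_\X(R+5)/3$. Put $\omega=1/(q4^{q+1})\ge e^{-3q}$, and take $\mu,\pi,F$ from Lemma~\ref{lem:dual}. Let $J=|\supp\pi|$.

\emph{A spectral bound.} A \emph{window} is a set $W=F\cap\bigcup_{i\le q}B(c_i,R+2)$ with all $c_i\in\supp\pi$. There are at most $J^q$ windows. Neighbors are at distance less than $2$. So, for $C\subseteq W$, every neighbor pair in $C$ lies in one of the sets $C\cap B(c_i,R+4)$, and
\[
\mu(C\times C)\le4q\omega\,\pi(C)=4^{-q}\pi(C).
\]
Every nonempty $C\subseteq W$ therefore has a point $x$ with $\mu(\{x\}\times C)\le4^{-q}\pi(x)$. Removing such points one at a time orders $W$ so that $\sum_{x'\succeq x}\mu(x,x')\le4^{-q}\pi(x)$ for all $x$. By Cauchy--Schwarz, every $f:W\to\R$ satisfies
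\[
\Big|\sum_{x,x'\in W}\mu(x,x')f(x)f(x')\Big|\le2\sum_{x\preceq x'}\mu(x,x')|f(x)f(x')|\le2\cdot2^{-q}\sum_{x\in W}\pi(x)f(x)^2.
\]
Thus the symmetric matrix $A_W=\big(\mu(x,x')/\sqrt{\pi(x)\pi(x')}\big)_{x,x'\in W}$ has operator norm at most $1/\Delta$.

\emph{A board with no cycle in any window.} Draw sites from $\pi$, and let
\[
\kappa(x,x')=\frac{\mu(x,x')}{4L\,\pi(x)\pi(x')}\quad\text{for }x,x'\in F,\qquad\kappa(x,x')=0\quad\text{otherwise}.
\]
For large $L$ we have $\kappa\le1$, and the hypotheses of Lemma~\ref{lem:random} hold. The expected number of $\ell$-cycles with all sites in a given window $W$ is at most
\[
(2\Delta L)^\ell(4L)^{-\ell}\operatorname{tr}(A_W^\ell)\le J\,2^{-\ell}.
\]
Summing over $\ell$ and $W$ gives at most $J^{q+1}$, which does not depend on $L$. Remove one edge from each such cycle. For large $L$, Lemma~\ref{lem:random} gives a board.

\emph{Placement.} Choose $0<\delta\le1/2$ so that every pair in $\supp\mu$ has a witness at distance less than $1-2\delta$ from both its points. Take $q$ copies of the board. Place each node within $\delta$ of its site, each edge point within $\delta$ of the witness for the sites of its ends, and each guard within $\delta$ of its owner. Since $\X$ has no isolated points, all these points can be distinct. Lemma~\ref{lem:guards} gives (G1) and (G2).

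For (G3), let $c_1,\dots,c_q$ be the sites of a valid $v$. A node within distance $R+1$ of $v_i$ has its site in $B(c_i,R+2)$, and a node on a cycle has its site in $F$. A cycle violating (G3) would thus have all its sites in one window, and no such cycle remains.
\end{proof}

\subsection{Examples}

The adversaries in the preceding proof have finite, irregular perturbation sets. In $\ell_p$ spaces the full price is already forced by balls. Write $\bar p=\min(p,2)$.

\begin{thm}\label{thm:lp}
For all $1\le p\le\infty$, $k\ge1$ and $R\ge5$,
\[
P_{\ell_p^k}(R)=\Theta\big(1+k/R^{\bar p}\big),
\]
with absolute constants. Moreover, suppose $k/R^{\bar p}$ exceeds an absolute constant. Then for every $d\ge1$ there are a class $\HH$ and a finite family of perturbation sets, with $\U(x)\in\{B(x,\frac12),B(x,\frac34)\}$ for every $x$, such that:
\begin{enumerate}
\item Each $\U$ in the family has $\Err_n(\HH,\U)\le54\sqrt{d/(n+1)}$ for all $n$.
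\item An $R$-local learner needs $\Omega(dk/R^{\bar p})$ examples to have risk below $1/80$ on the whole family.
\end{enumerate}
With $R^2$ in place of $R^{\bar p}$, these lower bounds hold for every norm on $\R^k$.
\end{thm}

\begin{thm}\label{thm:finite}
For $R\ge3$, the maximum of $P_\X(R)$ over $N$-point metric spaces is $\Theta(1+(\log N)/R)$.
\end{thm}

The proofs are in Appendices~\ref{app:lp} and~\ref{app:finite}.

Locality also matters when the adversary is completely known. The classical one-inclusion predictor \citep{HLW94} consults $\HH$ only at the training points and the test point. Say that a rule taking $\HH$ as input is \emph{$R$-local in the class} if, for each seed, its prediction at $z$ depends on $\HH$ only through its restriction to $B(z,R)\cup\bigcup_iB(x_i,R)$. The next result, also proved in Appendix~\ref{app:lp}, measures how far an optimal robust learner must depart from the classical one.

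\begin{cor}\label{cor:standard}
Fix $\U(x)=B(x,\frac12)$ in $\ell_p^k$, and let $R\ge6$. Let $P$ be the least positive integer such that, for every $n$, some rule $\A$ that is $R$-local in the class has $\Err_{Pn}(\A;\HH,\U)\le16\,\Err_n(\HH,\U)$ for all $\HH$. Then $P=\Theta(1+k/R^{\bar p})$.
\end{cor}

\subsection{Conjectures}

Theorem~\ref{thm:upper} holds at every level of risk, while our lower bounds are witnessed at a constant level. We expect that locality does not become cheaper at high accuracy.

\begin{conj}
In the setting of Theorem~\ref{thm:main}, for every sufficiently small $\epsilon$ there are $\HH$, $n\ge1$, and a family of admissible $\U$ with $\Err_n(\HH,\U)\le\epsilon$, on which $R$-local learners need $\Omega(n\,\Lambda_\X(R+5))$ examples to reach risk $16\epsilon$.
\end{conj}

We also expect that balls are the hardest perturbation sets in every norm.

\begin{conj}
In every finite-dimensional normed space, the lower bound of Theorem~\ref{thm:main} holds, up to a constant factor in the radius, when each $\U(x)$ is required to be a ball centered at $x$.
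\end{conj}

\section{Agnostic local learning}

In the agnostic setting $\D$ is arbitrary, and the goal is robust risk within $\epsilon$ of the best in $\HH$, with probability at least $1-\delta$. The usual reduction to the realizable case costs one extra unit of radius.

\begin{cor}
Fix $\HH$ and $n\ge1$, and let $m_0=n(1+\Lambda_\X(R))$ be finite. There is a $(2R+2)$-local learner that agnostically learns $\HH$, for every admissible $\U$ with $\Err_n(\HH,\U)\le1/96$, from
\[
O\Big(\frac{m_0}{\epsilon^2}\log^2\frac{2m_0}\epsilon+\frac{\log(1/\delta)}{\epsilon^2}\Big)\quad\text{examples.}
\]
\end{cor}

\begin{proof}
Take the pointwise majority of $\mathbb S$ over its seed. This preserves locality and at most doubles the robust risk. We obtain a deterministic learner with expected risk at most $1/3$ from $O(m_0)$ realizable examples. The reduction of \citet[Lemma 10]{MHS22} turns any such learner into an agnostic learner with the stated sample size. It selects a largest realizable subsample, runs the given learner on subsequences of it, evaluates the robust losses of the resulting predictors on the sample, and returns a majority of these predictors. Make each of its choices in a fixed order. It then needs only the sets $\U(x_i)$, and $(2R+1)$-local predictions at the test point and on those sets.
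\end{proof}

\appendix

\section{Lemmas and proofs for Theorem~\ref{thm:lp} and Corollary~\ref{cor:standard}}\label{app:lp}

\begin{lem}\label{lem:noise}
For $R\ge2$, $\Lambda_{\ell_p^k}(R)=O(1+k/R^{\bar p})$.
\end{lem}

\begin{proof}
We use continuous noise and round the noisy point to a fixed fine grid. Rounding does not decrease overlap. For $R\le50$, take uniform noise on the ball of radius $3/2$. The balls around two neighbors share a ball of radius $1/2$, so the overlap is at least $3^{-k}$.

Let $R>50$ and $a=50/R$. The \emph{affinity} of two densities is $\int\sqrt{ff'}$. It is multiplicative over independent coordinates, and does not decrease when the same independent noise is added to both. The overlap is at least half its square.

Let $\beta$ have density $b(u)=\frac34(1-|u|/2)_+^2$. Since $\|(\sqrt b)'\|_2^2=3/4$, the affinity between $\beta$ and $\beta+s$ is at least $1-3s^2/8\ge e^{-s^2}$ for $|s|\le1$. For $p<\infty$, let $\gamma$ have density $e^{-|u|^p}/(2\Gamma(1+1/p))\ge\frac12e^{-|u|^p}$. For $|s|>1$, integration over the unit interval centered at $s/2$ shows that the affinity between $\gamma$ and $\gamma+s$ is at least $\frac12e^{-|s|^p}\ge e^{-2|s|^p}$. For $p=\infty$, put $\gamma=0$.

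Let $\zeta\in\R^k$ have coordinates $\beta_i+\gamma_i$, with all terms independent. Use the noise $\sigma\zeta$, where $\sigma=R/(25k^{1/p})$. For neighbors $x,x'$, the vector $s=(x-x')/\sigma$ has $\|s\|_p\le ak^{1/p}$. The negative logarithm of the affinity is at most
\[
\sum_{|s_i|\le1}s_i^2+2\sum_{|s_i|>1}|s_i|^p\le3ka^{\bar p}.
\]
For $p\le2$ this uses $s_i^2\le|s_i|^p$ in the first sum, and for $p\ge2$ it uses $\|s\|_2^2\le ka^2$. For $p=\infty$ the second sum is empty. So the overlap is at least $\frac12e^{-6ka^{\bar p}}$.

For $p<\infty$ we have $\E e^{|\gamma|^p/2}=2^{1/p}$, so $\Pr[\sum_i|\gamma_i|^p>20k]\le(2e^{-10})^k\le e^{-9k}$. Thus, for every $p$, $\|\sigma\zeta\|_p\le22R/25$ except with probability $e^{-9k}$. Replace the rounded point by $x$ whenever it falls outside $B(x,R)$. The overlap remains at least $\frac12e^{-6ka^{\bar p}}-2e^{-9k}\ge\frac14e^{-6ka^{\bar p}}$.
\end{proof}

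For the lower bound, fix a norm on $\R^k$ and put $r=2R+2$. Let $Z$ be either $\R^k$ with Lebesgue measure or a lattice with counting measure, and write $|\cdot|$ for the measure. Let $K=Z\cap B(0,1)$. Let $S_j$ be the sum of $j$ independent uniform points of $K$, and put
\[
\theta_\ell=\Pr\big[\|S_j\|\le r\text{ for all }j\le\ell-2,\text{ and }\|S_{\ell-1}\|\le1\big].
\]

\begin{lem}\label{lem:balls}
Suppose $\theta_\ell\le(4\Delta)^{-\ell}$ for all $\ell\ge4$, where $\Delta=2^{q-1}$. Then for every $d$ there is a gadget of order $q$ and radius $R$ with $d$ teams, in which $\Uon(x)=B(x,\frac12)$ everywhere and $\Uoff(a)=B(a,\frac34)$ at the nodes.
\end{lem}

\begin{proof}
Draw sites uniformly from a large box $Q\subset Z$, and place each node at its site. Let $L=\lfloor|Q|/(4|K|)\rfloor$, and let $\kappa(x,x')$ be the indicator of $\|x-x'\|\le1$. Then $\E_{x'}\kappa\le|K|/|Q|\le1/(4L)$, and $\E\kappa=(1-o(1))/(4L)$ as the box grows. So Lemma~\ref{lem:random} applies.

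The graph is bipartite, so its cycles have length $\ell\ge4$. The expected number of $\ell$-cycles of diameter at most $r$ in the norm is at most
\[
(2\Delta L)^\ell\,(|K|/|Q|)^{\ell-1}\,\theta_\ell\le4L\,8^{-\ell}.
\]
These bounds sum to $L/896$. In the lattice case two nodes may coincide. There $1/|K|=\Pr[S_2=0]\le\theta_4$, so the expected number of coinciding pairs is at most $\Delta^2L/(2|K|)\le L/512$.

Move one node of each such cycle or pair to its own remote point, where it is isolated. A node meets at most $\Delta$ marked edges, so this loses at most $\Delta L/300$ marked edges in expectation. We obtain a board with no cycle of diameter at most $r$, whose edges are exactly the oppositely labeled pairs at distance at most $1$. Take $dq$ translates at mutual distance greater than $R+2$. Then (G3) holds.

Fix $\chi:\R^k\to\{\pm1\}$ that takes both values on every nonempty open set. Let $h_v$ equal $y(v_i)$ on each $B(v_i,\frac12)$, and $\chi$ elsewhere. Suppose $h_v$ is constant on $B(x,s)$ with $s\ge\frac12$. The interior of this ball lies in the union of the disjoint closed balls $B(v_i,\frac12)$, and by connectedness in one of them. This forces $s=\frac12$ and $x=v_i$. Hence (G1) holds and only nodes are realizable. Two balls of radius $\frac12$ meet exactly when their centers are within distance $1$, which gives (G2).
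\end{proof}

\begin{lem}\label{lem:walk}
For every $\ell\ge4$:
\begin{enumerate}
\item For every norm and $Z=\R^k$, $\theta_\ell\le(e/3)^{k\ell/(4j)}$, where $j=\lceil12r^2\rceil$.
\item For $\ell_p^k$ with $p\le2$, if $t=\lfloor k/(240r^p)\rfloor\ge1$ and $Z=t^{-1/p}\mathbb Z^k$, then $\theta_\ell\le2^{-t\ell/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
1. We use the following consequence of the sharp Young inequality \citep{BC14}: if $m$ independent random vectors in $\R^k$ have densities bounded by $M$, their sum has density bounded by $(e/m)^{k/2}M$. It gives $\Pr[\|S_m\|\le s]\le(es^2/m)^{k/2}$.

Put $\alpha=(e/3)^{k/2}$. Taking $m=\ell-1$ and $s=1$ shows $\theta_\ell\le\alpha$. Also, on the event defining $\theta_\ell$, each of $b=\lfloor(\ell-1)/j\rfloor$ disjoint blocks of $j$ steps has a sum of norm at most $2r$. Taking $m=j$ and $s=2r$ shows $\theta_\ell\le\alpha^b$. Finally, $\max(1,b)\ge\ell/(2j)$.

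2. Use integer coordinates, so that $K=\{u\in\mathbb Z^k:\sum_i|u_i|^p\le t\}$. Every $u\in K$ has $\|u\|_1\le t$, and $|K|\ge2^t\binom kt$. Let $f(x)=4^{-|\supp x|}$. We claim that, for uniform $u\in K$,
\begin{equation}\label{eq:drift}
\E f(x+u)\le2^{-t}f(x)\qquad\text{whenever }s:=|\supp x|\le r^pt.
\end{equation}
Suppose $u$ has exactly $t-j$ nonzero coordinates outside $\supp x$. It then has at most $j$ inside, so $f(x+u)\le4^{-t+2j}f(x)$. Such a $u$ is the sum of its sign vector outside $\supp x$ and an integer vector of $\ell_1$ norm at most $j$. Given the first summand, the second is supported on a fixed set of at most $s+t$ coordinates. With $M=2(s+t)$, the probability of this case is therefore at most
\[
\frac{2^{t-j}\binom k{t-j}}{2^t\binom kt}\binom{M+j}j\le\Big(\frac tk\Big)^j\binom{M+j}j.
\]
Since $M+1\le5r^pt$ and $k\ge240r^pt$, summing over $j$ gives
\[
\frac{\E f(x+u)}{f(x)}\le4^{-t}\Big(1-\frac{16t}k\Big)^{-(M+1)}\le4^{-t}e^{160r^pt^2/k}\le2^{-t}.
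\]
This proves \eqref{eq:drift}. Its hypothesis holds at every point of $Z$ of norm at most $r$. Since $f(0)=1$ and $f\ge4^{-t}$ on $K$, iterating gives $\theta_\ell\le4^t\,2^{-t(\ell-1)}\le2^{-t\ell/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:noise}. Since $4\Delta=2^{q+1}$, Lemma~\ref{lem:walk} verifies the hypothesis of Lemma~\ref{lem:balls} with $q=\Omega(k/R^2)$ for every norm, and with $q=\Omega(k/R^p)$ for $p\le2$, once the respective ratio exceeds an absolute constant. Lemma~\ref{lem:gadget} then gives all the lower bounds. For smaller ratios, $P_\X(R)\ge1$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
The quantity $e_W$ depends on $\HH$ only through its restriction to the points within distance $1$ of $W$. Choose $\A_W$ as a function of $W$ and this restriction. With a smoothing of radius $R/2-1$, the learner $\mathbb S$ is then $R$-local in the class. The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:noise}.

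For the lower bound, take the gadget of Lemma~\ref{lem:balls} with $d=1$, so that $\U=\Uon$. For a valid $v$, form a class $\HH_v$ by resetting every hypothesis to $\chi$ on the balls around those of its nodes that lie outside $\bigcup_iB(v_i,R+1)$. The problems $(\HH_v,\U)$ and $(\HH,\U_v)$ have the same conflict graph and the same compatible pairs. So $\Err_n(\HH_v,\U)\le54/\sqrt{n+1}$.

The classes $\HH_v$ and $\HH$ have the same restriction to $\bigcup_iB(v_i,R+\frac12)$. This contains everything the rule sees when it is trained and tested on $\D_v$. The proof of Lemma~\ref{lem:gadget} therefore gives $P=\Omega(q)$, with $q$ as in the proof of Theorem~\ref{thm:lp}.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
For the upper bound, by Theorem~\ref{thm:upper} it suffices to show that $\Lambda_\X(R)=O(1+(\log N)/R)$ for $R\ge1$. The uniform distributions on $B(x,1)$ have overlap at least $1/N$, which handles $R\le4$.

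For $R>4$, put $\lambda=2\ln(2N)/R$ and $\nu_x(c)=e^{-\lambda\rho(x,c)}/Z_x$ on $B(x,R)$, where $Z_x\ge1$ is the normalizer. Let $x\sim x'$, and assume $Z_{x'}\le Z_x$. Every $c\in B(x,R-2)$ lies in $B(x',R)$ and has $\nu_{x'}(c)\ge e^{-2\lambda}\nu_x(c)$. The remaining points have $\nu_x$-mass at most $Ne^{-\lambda R/2}=1/2$. So the overlap is at least $e^{-2\lambda}/2$, and $\Lambda_\X(R)\le\ln2+4\ln(2N)/R$.

For the lower bound, we may assume that $(\log N)/R$ exceeds a large constant. Lemma~\ref{lem:finite} gives a gadget of radius $R$ and order $q=\Omega((\log N)/R)$ on at most $N$ points. Add remote points to reach exactly $N$, treating them as in Lemma~\ref{lem:guards}, and apply Lemma~\ref{lem:gadget}.
\end{proof}

\end{document}
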